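# Fragility and Hardness of Sequential Learning in Random Order Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents on an undirected graph act once each, in a uniformly random order. Each sees a private signal of accuracy $q$ and the actions of its earlier neighbors. We prove two obstructions to characterizing the networks on which almost all agents learn the truth. First, learning can depend on $q$ in an essentially arbitrary way: the sets of accuracies at which a network can learn are exactly the $F_{\sigma\delta}$ subsets of $(1/2,1)$. One network learns only for $q\le 2/3$, and another only for irrational $q$. Second, for every fixed $q$, it is both NP-hard and coNP-hard to distinguish graphs with learning rate arbitrarily close to $1$ from graphs with learning rate bounded away from $1$. This proves a conjecture of Guo, Xiong and Gao in a strong form.

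## 1 Introduction

Rational agents who watch one another can herd on a wrong answer [4, 5]. Whether they do depends on the network, the order of decisions, and the quality of their signals. Random orderings were introduced to remove the second factor and expose the role of the network [2, 3]. The hope is for a structural description of the networks that learn.

Guo, Xiong and Gao [7] gave evidence that random-order learning is well behaved. They proved that it survives a limited number of adversarial changes to the graph. They contrasted this with a network that, under a chosen ordering, stops learning when the signals become more accurate. Their robustness theorem does not cover changes in accuracy, which leaves a basic question: does a random ordering remove this fragility too? They also asked for stronger characterizations of learning networks, and conjectured that testing whether an agent's learning rate exceeds a threshold is NP-hard.

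Both questions meet the same difficulty. Known constructions rely on information flowing in a prescribed direction. Under a random ordering, we can make information reliably available early by giving it to a large group. But the group also has late members, and they see the decisions that it was meant to influence. Moreover, a few well-placed independent observations can make the whole network learn.

### 1.1 Our Contributions

We determine exactly how random-order learning can depend on signal quality. A set of accuracies is the learning set of some network if and only if it is a countable intersection of countable unions of closed sets (Theorem 4.1). Every open, closed, countable or co-countable set occurs. Thus better signals can destroy random-order learning, and no criterion that ignores $q$ can characterize it.

We then fix $q$. There is a constant $c>0$ such that, for every $\varepsilon>0$, distinguishing learning rate at least $1-\varepsilon$ from learning rate at most $1-c$ is NP-hard and coNP-hard (Theorem 4.3). This holds for a single agent and for the whole graph. Unless NP = coNP, neither learning nor its failure has efficiently checkable certificates in general.

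Both results follow from two constructions. The first converts a small difference between the accuracies of two agents into the difference between learning and herding. The second encodes a computation in the accuracy of one agent, while keeping that accuracy bounded away from $1$.

### 1.2 Related Work

*Random-Order Learning:* Bahar et al. [3] constructed celebrity networks, and Arieli et al. [2] gave a local sufficient condition for learning. Lu et al. [10] and Guo et al. [7] studied the version used here, in which agents know the ordering. We borrow from [3] the use of group sizes to control timing, and from [7] the use of many copies to realize an unlikely ordering.

*Signal Quality:* The fixed-order examples in [7] have a single threshold in $q$. Sugano [13] and Chen [6] recently obtained learning with bounded signals on deterministic directed networks, by returning some agents to near indifference. Sugano also showed that every such network fails for some asymmetric binary signal structure. These results concern fixed orderings. Our last amplification step is a finite version of the unbounded-beliefs mechanism of Smith and Sørensen [12], proved by the improvement argument of [1].

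*Hardness of Bayesian Learning:* Hązła et al. [8, 9] proved that computing an action after a specified history of repeated exchanges is hard. Using Bayesian actions as threshold constraints on hidden signals is their idea. Úradník et al. [14] proved that optimizing the ordering in a directed network is NP-hard. In our problem, neither the history nor the ordering can be chosen.

## 2 Setting

We use the model of [7]. The ground truth $\theta\in\{-1,+1\}$ is uniform. Private signals are independent given $\theta$, and each equals $\theta$ with probability $q\in(1/2,1)$. The ordering $\sigma$ is generated by independent uniform arrival times in $[0,1]$. Agents know $G$, $\sigma$ and $q$. Each announces the more probable state given its signal and its earlier neighbors' actions, and follows its signal in a tie.

Let $\ell_\sigma(x)$ be the probability that agent $x$ is correct. Let $\ell(x)=\mathbb E_\sigma\ell_\sigma(x)$, and let $L(G)$ be the average of $\ell(x)$ over all vertices. A *network* is a sequence $(G_n)$ of graphs with $|G_n|\to\infty$. Its *learning set* is $\{q:L(G_n)\to1\}$.

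The *log-odds* of an event $E$ are $\log\frac{\Pr(E\mid\theta=1)}{\Pr(E\mid\theta=-1)}$. Put $\lambda=\log\frac q{1-q}$. A *bit of weight $w$* equals $\theta$ with probability $e^w/(1+e^w)$ in either state. Independence of bits always means independence given $\theta$. By symmetry, for fixed $\sigma$ the action of $x$ is a bit, whose weight we denote by $\omega(x)$.

To *attach* a rooted graph to $x$, we take a new copy and join its root to $x$. If the root arrives first, it gives $x$ an independent private bit. Otherwise the copy has no effect on the rest of the graph. An agent is *complete* if all its attached roots precede it.

The *position* $P$ of a clique is the log-odds of its action history. A member *deviates* if it acts against the sign of $P$. The following two lemmas are proved in Appendix A.

**Lemma 2.1.** *Consider a clique member who faces position $P$.*

*(a) If it does not deviate, $|P|$ does not decrease. Suppose that its other information has conditional log-odds in $[-S,S]$. Then $P$ changes by at most $S$. If also $|P|>S$, the member is **inactive**: it copies the sign of $P$ and leaves $P$ unchanged.*

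*(b) Suppose that, besides its signal, it sees $j$ independent bits that are also independent of the history. Let $s$ be their total weight, called its **strength**, and let $w$ be their least weight. If $s-2w+\lambda<|P|<s-\lambda$, it deviates exactly when all $j$ bits oppose $P$. The new absolute position is then $s-|P|$. Otherwise it is $|P|+\mu$, where $w-\log j\le\mu\le w+\log2$, and $\mu=s$ if $j=1$.*

A *plain* member sees only the clique and its own signal. In a clique of plain members, $P$ takes steps of $\pm\lambda$ until it *settles* at $\pm2\lambda$. It is unsettled after $m$ arrivals with probability at most $2^{-\lfloor m/2\rfloor}$.

We use two kinds of rooted graphs.

- The tree $T_0$ is a single vertex, and $T_1$ is a root with two leaves. For $d\ge1$, $T_{d+1}$ is a root with three copies of $T_d$ attached. Put $t_d=f^d(\lambda)$, where $f(x)=2x+\log\frac{e^x+3}{3e^x+1}$ is the weight of the majority of three bits of weight $x$.
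- For odd $k\ge3$, a *majority gadget* is a root joined to every vertex of $k$ disjoint cliques of size $n$. Its *nominal weight* $w_k$ is the weight of the majority of $k$ independent bits of weight $2\lambda$. We put $w_1=2\lambda$.

**Lemma 2.2.**

*(a) The root of $T_d$ has weight at most $t_d$, with equality if every vertex precedes its parent. The ratio $t_{d+1}/t_d$ lies in $[3/2,2]$ and is strictly increasing in $q$.*

*(b) $0<w_{k+2}-w_k\le4\lambda$, and $w_{3^j}\ge(3/2)^j\lambda$.*

*(c) The root of a majority gadget always has weight at most $w_k-e^{-Cn}$. If $m$ members of each clique precede it, its weight is at least $w_k-C2^{-m/2}$. Here $C$ depends on $k$ and is locally bounded in $q$.*

*(d) For every $q^*$, there are infinitely many $k$ for which $(w_{k+4}-w_{k+2})/(w_{k+2}-w_k)$ has nonzero derivative at $q^*$.*

## 3 Controlling Random-Order Learning

### 3.1 Turning a Comparison into Learning

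Fix an integer $h$ and a tolerance $\eta>0$. At a given $q$, a rooted graph has *range* $[\alpha,\beta]$, where $\alpha\le\beta\le h\lambda$, if its root $z$ satisfies

$$\Pr_\sigma(\omega(z)>\beta)\le\eta,\qquad \Pr_\sigma\bigl(z\text{ arrives by time }\tau,\ \omega(z)\ge\alpha\bigr)\ge(\tau/h)^h-\eta\quad\text{for all }\tau\in[0,1].$$

This property persists when $h$ is increased. For $h\ge|T_d|$, the tree $T_d$ has range $[t_d,t_d]$.

Put $C_0=10^6$. A *comparison* $(a,\Gamma;b,\Gamma')$ consists of two rooted graphs and two positive integers $a,b\le h$. Suppose that the graphs have ranges $[\alpha,\beta]$ and $[\alpha',\beta']$ at $q$. The comparison is

- *locked* at $q$ if $a\beta+C_0\lambda\le b\alpha'$;
- *open* at $q$ if $b\beta'+C_0\lambda\le a\alpha$ and $\alpha\ge C_0\lambda$.

**Theorem 3.1.** *There are constants $c(h,q)>0$ with the following property. Fix integers $h,r$, a number $\varepsilon>0$, and a compact set $I\subset(1/2,1)$. For some $\eta>0$, a polynomial-time construction turns any $r$ comparisons into a connected graph $G$ with a marked vertex $x$ such that, for every $q\in I$:*

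1. *if all the comparisons are locked, then $L(G),\ell(x)\le1-c(h,q)$;*
2. *if at least one is open, then $L(G),\ell(x)\ge1-\varepsilon$.*

It is essential that $c(h,q)$ does not depend on $\varepsilon$, $r$ or $I$.

The proof is in Appendix B. It uses a clique in which many *guards* see $b$ copies of $\Gamma'$ and a few *readers* see $a$ copies of $\Gamma$. If the guards are stronger, their herd silences the readers. If the readers are stronger, they occasionally impose a long chain of implications on hidden bits. Every reader's belief stays bounded along this history, yet the first hidden bit becomes arbitrarily strong evidence. Many copies of this rare evidence let a final clique learn.

### 3.2 Encoding a Program in One Agent

Fix $q^*$. We write $x\approx y$ if $|x-y|\le4\lambda$ at $q^*$. At $q^*$, choose nominal weights

$$v_0>100(\lambda+1),\qquad v>1000v_0,\qquad w=w_{k_0}>1000v,\qquad u>100k_0\lambda .$$

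Define the *pivot* of an odd index $k$ as $\gamma_k=w_k+2w-u-v$. We first choose a large $k_1$ as in Lemma 2.2(d), and then choose $u$ so that $\gamma_{k_1}\approx v/4$. All indices are now fixed, so these weights are continuous functions of $q$. We work on a small compact interval $U$ around $q^*$. On $U$, the strict inequalities above persist, and each of the finitely many relations $\approx$ that we use holds with error at most $5\lambda$.

A *program* has a finite set of *sources* and a sequence of *rounds*. Each round has some moves and some checks. A *move* names two sources and an index $k$ with $0<\gamma_k<v/2$ on $U$. A *check* names three sources.

An *execution* starts with all sources unspent and with an *offset* $m\in\{v_0+2\lambda,\,2v_0-2\lambda\}$. During a round it may perform any sequence of moves from that round or earlier ones. A move with pivot $\gamma$ is allowed if its sources are unspent and $m<\gamma$. It spends both sources and replaces $m$ by $\gamma-m$. The execution passes the round if every check of that round then names a spent source. Otherwise it ends.

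At a given $q$, a program

- *rejects* if no execution passes every round;
- *accepts* if one can choose an initial offset and a set of moves in each round so that, in any order within the rounds, these moves are allowed and pass every round;
- is *safe* if, throughout every execution, $v_0+2\lambda\le m\le v/3$, and $|\gamma-m|\ge2\lambda$ for every move of the current or an earlier round whose sources are unspent.

**Proposition 3.2.** *If $U$ is small enough, there are $h$ and constants $C_0\le\kappa<\kappa'$ with the following property. For every program $\Pi$ and every $\eta>0$ there is a rooted graph $\Gamma_\Pi$ such that, at every $q\in U$ where $\Pi$ is safe:*

1. *if $\Pi$ rejects, $\Gamma_\Pi$ has range $[\lambda,\kappa\lambda]$;*
2. *if $\Pi$ accepts, $\Gamma_\Pi$ has range $[\kappa'\lambda,h\lambda]$.*

*For fixed $\eta$ and one-round programs, $\Gamma_\Pi$ is computable in polynomial time.*

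The proof is in Appendix C. Executions appear as very rare histories of one clique, whose position stores the offset. Their rarity prevents harmful feedback: agents outside the clique always believe that it has already herded, so they copy it. A nearly indifferent agent then turns the mere possibility of acceptance into a constant gain in accuracy.

## 4 Fragility and Hardness

### 4.1 Dependence on Signal Quality

An $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. The next theorem parallels the classical Hahn–Sierpiński description of convergence sets of continuous functions [11].

**Theorem 4.1.** *A set $A\subseteq(1/2,1)$ is the learning set of some network if and only if it is $F_{\sigma\delta}$.*

We first separate any two accuracies, with a value of $h$ that stays bounded however close they are.

**Lemma 4.2.** *Every $q^*$ has an open neighborhood $O$ and an integer $h$ with the following property. Any $q_0\in O$ and any $q_1\ne q_0$ have neighborhoods such that, for every $\eta>0$, some comparison is locked on the first and open on the second.*

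*Proof.* Take $U$ from Proposition 3.2, small enough that the ratio in Lemma 2.2(d) for $k_1$ is injective on $U$. Let $O$ be an interval around $q^*$ whose closure lies in the interior of $U$.

Suppose first that $q_1$ lies above the interior of $U$. Choose $\sup O<q'<q''<\max U$, and choose $d$ with $(3/2)^d\ge C_0$. The function $\rho=t_{d+1}/t_d$ is strictly increasing, so there are integers with $a\rho(q')+1\le b\le a\rho(q'')-1$. Then $(a,T_{d+1};b,T_d)$ is locked for $q\le q'$ and open for $q\ge q''$. If $q_1$ lies below the interior of $U$, exchange the trees and use the decreasing function $1/\rho$.

Now let $q_1$ be interior to $U$. Choose integers $a,b$, independent of $q_0$ and $q_1$, with

$$a\kappa+C_0\le b\le a\kappa'-C_0. \tag{1}$$

For a safe program, $(a,\Gamma_\Pi;b,T_0)$ is locked when $\Pi$ rejects and open when it accepts. It remains to find $\Pi$.

Give each round one move, on two new sources. Its single check names one of these and two sources that no move names. An execution must therefore perform all the moves in order. Two consecutive moves with pivots $\gamma,\gamma'$ add $\gamma'-\gamma$ to the offset.

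Begin with pivots $\gamma_{k_1}\approx0.25v$ and $\gamma\approx0.35v$. Pairs of indices from $\{k_1,k_1+2,k_1+4\}$ can then add $\pm\Delta$ or $\pm\Delta'$, where $\Delta=w_{k_1+2}-w_{k_1}$ and $\Delta'=w_{k_1+4}-w_{k_1+2}$. The vectors $(\Delta(q_0),\Delta(q_1))$ and $(\Delta'(q_0),\Delta'(q_1))$ are linearly independent. So a path in their lattice follows the segment from $(0,0)$ to $(v(q_0)/10,0)$ to within $8\lambda$ in each coordinate. Append the pairs of moves along this path.

The offset is now within $v/200$ of $0.2v$ at $q_0$, and within $v/200$ of $0.1v$ at $q_1$. End with a move of pivot $\approx0.15v$, which is allowed at $q_1$ but not at $q_0$. Every offset after the initial one lies in $(0.04v,0.26v)$. By continuity, the program is safe near both points, rejects near $q_0$, and accepts near $q_1$. Take $h$ large enough for all three types of comparison. ∎

*Proof of Theorem 4.1.* Fix a graph and an ordering. By induction along the ordering, $(1/2,1)$ splits into finitely many intervals and points on which all decision rules are constant, since each decision is given by the sign of a polynomial in $q$. Thus $L(G)$ is piecewise polynomial. The learning set is

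$$\bigcap_k\bigcup_N\bigcap_{n\ge N}\{q:L(G_n)\ge1-1/k\}.$$

Each innermost set differs from its closure in finitely many points. So the learning set is an $F_{\sigma\delta}$ set with countably many points removed, and is again $F_{\sigma\delta}$.

Conversely, suppose first that $A=\bigcup_jF_j$, with the $F_j$ compact and increasing. For each $j$, cover $(1/2,1)\setminus F_j$ by countably many compact intervals $E$. Enlarge each to an open interval $E'$ disjoint from $F_j$, so that every point lies in only finitely many of these $E'$. List the pairs from all $j$ as $(E_n,E_n')$. A point outside $A$ lies in infinitely many $E_n$. A point of $A$ lies in only finitely many $E_n'$.

Let $I_n$ be compact intervals increasing to $(1/2,1)$. Fix a locally finite cover of $(1/2,1)$ by neighborhoods $O$ from Lemma 4.2, shrinking them if needed. Let $h_O$ be their parameters.

Given $q_0\in E_n$, choose $O\ni q_0$. By compactness, finitely many comparisons from Lemma 4.2 suffice for one to be open at each point of $I_n\setminus E_n'$. Theorem 3.1 gives a graph with $L\ge1-1/n$ on that set, and with $L\le1-c(h_O,q)$ on a neighborhood of $q_0$ inside $O$. Finitely many such neighborhoods cover $E_n$. List their graphs, for $n=1,2,\dots$ in turn.

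For $q\in A$, the learning rates in this list tend to $1$. For $q\notin A$, infinitely many are at most $1-\min_{O\ni q}c(h_O,q)$, and this minimum is over a finite set.

Finally, let $A=\bigcap_iA_i$ with each $A_i$ an $F_\sigma$ set, and let $(G^i_n)_n$ be the list for $A_i$. Let $G_n$ be a disjoint union of copies of $G^1_n,\dots,G^n_n$ whose shares of the vertices are proportional to $2^{-i}$. Then $L(G_n)\to1$ exactly when $L(G^i_n)\to1$ for every $i$. ∎

### 4.2 Identifying Learning Networks

**Theorem 4.3.** *For every $q\in(1/2,1)$ there is $c>0$ such that, for every $\varepsilon\in(0,c)$, it is NP-hard and coNP-hard to distinguish connected graphs with $L(G)\ge1-\varepsilon$ from those with $L(G)\le1-c$. The same holds for the learning rate $\ell(x)$ of a marked vertex. The reductions are deterministic and many-one.*

*Proof.* Take $q^*=q$. Given a 3-CNF formula with three distinct literals per clause, form a one-round program. It has a source for each variable and a source for each literal. Each literal has a move of index $k_1$, which names the literal's source and its variable's source. Each clause has a check, which names the sources of its literals.

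The offset alternates between its initial value $m$ and $\gamma_{k_1}-m$, so the program is safe. A set of literal sources can be spent, in any order, exactly when it contains no complementary pair. So the program accepts if the formula is satisfiable and rejects otherwise.

With $a,b$ as in (1), the comparison $(a,\Gamma_\Pi;b,T_0)$ is open for satisfiable formulas and locked for unsatisfiable ones. For the reverse, choose $d$ with $t_d\ge C_0\lambda$, and integers with

$$(b'\kappa+C_0)\lambda\le a't_d\le(b'\kappa'-C_0)\lambda .$$

Then $(a',T_d;b',\Gamma_\Pi)$ is locked for satisfiable formulas and open for unsatisfiable ones. Both comparisons have a parameter $h$ that depends only on $q$. Apply Theorem 3.1 to each, with $I=\{q\}$. ∎

In particular, the learning oracle that decides whether $\ell(x)\ge t$ is NP-hard to compute, as conjectured in [7, Section 4.3]. Approximating $\ell(x)$ to within $c/3$ is NP-hard as well.

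**Corollary 4.4.** *Unless NP = coNP, no graph property in NP holds on all graphs of one of the two classes in Theorem 4.3 and on none of the other.*

*Proof.* Such a property, composed with the appropriate reduction, would put unsatisfiability in NP. ∎

## 5 Conclusion

A random ordering protects learning against small changes to the graph [7], but not against small changes to the signals. Even at a fixed accuracy, learning has no efficient characterization unless P = NP.

Our constants are very large, and our proofs use two conventions of [7]: agents know the ordering, and they follow their signals in ties. It remains open whether the results hold when the ordering is unobserved, as in [2]. It is also open whether the problem in Theorem 4.3 is PSPACE-hard.

## A Proofs of Helpful Results

*Proof of Lemma 2.1.* (a) The posterior given an action is an average of posteriors that favor that action. The earlier posterior is an average of the two possible new ones. The claims follow from these two facts.

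(b) The inequalities make the member's own signal irrelevant. They also make the all-opposing pattern the only one that reverses the sign. If the bits have accuracies $p_i$, then

$$e^\mu=\frac{1-\prod_i(1-p_i)}{1-\prod_i p_i}.$$

With $p=\min_i p_i$, the numerator lies in $[p,1]$ and the denominator in $[1-p,\,j(1-p)]$. ∎

*Proof of Lemma 2.2.* (a) We have $f(0)=0$, and $f'(x)=2-8e^x/(3e^{2x}+10e^x+3)$ increases strictly from $3/2$ to $2$ on $x\ge0$. This gives the claims about ratios. The root of $T_1$ sees at most three signals. For $d\ge1$ we have $t_d>\lambda$, so an agent with three bits of weight $t_d$ follows their majority. Weaker or missing bits cannot improve its accuracy.

(b) Majority is the unique optimal rule. This gives strict monotonicity and $w_{3^j}\ge f^j(2\lambda)$. The optimal error from an observation $Y$ is $\frac12\sum_y\min_\theta\Pr(y\mid\theta)$, and the optimal accuracy is the same sum with maxima. An extra bit of accuracy $p$ multiplies the error by at least $2(1-p)$ and the accuracy by at most $2p$. So it raises the weight by at most its own weight.

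(c) Continue each unsettled clique with further signals until it settles, using the root's signal as the first of these. The majority of the $k$ outcomes is optimal given all this information, with log-odds at least $\lambda$ in absolute value. The root agrees with this majority if all cliques had settled, which gives the lower bound. With probability at least $(1-q)^{k(n+3)}$, no clique had settled and the last $k-1$ cliques go on to oppose the root. This costs the root at least $(2q-1)(1-q)^{k(n+3)}$ in accuracy.

(d) Let $p$ be the accuracy of a bit of weight $2\lambda$. Let $m=(k+1)/2$, and let $a_k$ be the accuracy of the majority. Then

$$\frac{da_k}{dp}=m\binom km\bigl(p(1-p)\bigr)^{m-1},\qquad 1-a_k=\binom km(1-p)^mp^{m-1}\Sigma_k,$$

where

$$\Sigma_k=\sum_{i\ge0}\frac{\binom k{m+i}}{\binom km}\Bigl(\frac{1-p}p\Bigr)^i=\frac p{2p-1}+O(1/k).$$

Hence, at $q^*$, $dw_k/dp=m/((1-p)\Sigma_ka_k)=Ak+O(1)$ and $w_k=A'k+\frac12\log k+O(1)$, with $A,A'>0$. If (d) failed, the increments $w_{k+2}-w_k$ would have a common logarithmic derivative $\rho$ for all large $k$. Summing would give $dw_k/dp=\rho w_k+O(1)$. The linear terms force $\rho>0$, and the logarithmic term then gives a contradiction. ∎

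## B Proof of Theorem 3.1

Put $V=t_7$ and $W=t_{10}$. Then $V\ge17\lambda$, $3V\le W\le1024\lambda$, and $2|T_{10}|+2<C_0$. Choose an odd $J=J(h)$ with $w_J\ge h^2\lambda$ for all $q$.

**Lemma B.1.** *Take independent bits $y_0$ and $x_i,y_i$ of weight $W$, and $z_i$ of weight $V$, for $1\le i\le K$. For $i=1,\dots,K$ in turn, condition successively on excluding the three patterns*

$$(y_{i-1},x_i)=(-,-),\qquad(x_i,z_i)=(+,+),\qquad(x_i,y_i)=(+,+).$$

*Just before each exclusion, the four patterns of its pair have conditional log-odds in $[-3W,3W]$. The excluded pattern is the lowest or the highest, at distance at least $V$ from the others. After all exclusions, the event $y_0=-1$ has conditional log-odds at most $-KV$.*

*Proof.* Fix $\theta$. Put $\rho=e^{\theta W}$ and $p=\Pr(z_i=-1\mid\theta)$. Let $\beta_i$ be the odds of $x_i=+1$ after the first exclusion of block $i$. The second exclusion changes these odds to $p\beta_i$. Let $\alpha_i$ be the odds of $y_i=-1$ after the third. Then

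$$\alpha_0=1/\rho,\qquad\beta_i=\rho(1+\alpha_{i-1}),\qquad\alpha_i=(1+p\beta_i)/\rho,$$

so $\beta_i=(1+\rho)(1+p+\dots+p^{i-1})$.

Call the difference between the log-odds of a bit's two values its *gap*. The geometric sum for $\theta=-1$ is between $1$ and $e^V$ times the sum for $\theta=1$. So the gap of $x_i$ lies in $[W-V,W]$ after the first exclusion, and in $[W-2V,W-V]$ after the second. The gap of $y_i$ then lies in $[W+V,2W]$. Each exclusion thus pairs a bit whose gap is in $[V,2W]$ with a fresh independent bit. This proves the first claims.

After all exclusions, $y_0=-1$ forces every $x_i=+1$ and every $y_i=z_i=-1$. Also $y_K=+1$ forces every $x_i=-1$ and every $y_i=+1$. Comparing these two events shows that the first has conditional probability $\rho^{-1}p^K/(1+\alpha_K)$. Its log-odds are at most $-2W-KV+2W$. ∎

**The engine.** Fix a comparison $(a,\Gamma;b,\Gamma')$, integers $K,N$, and an odd $j$ with $3\le j\le J$. Realize the bits of Lemma B.1 as the roots of *hidden* copies of $T_{10}$ and $T_7$. The engine also contains one clique, with three kinds of members.

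- There is one *reader* for each exclusion. It is adjacent to the two relevant hidden roots and has $a$ copies of $\Gamma$ attached.
- There are $N$ *guards*, each with $b$ copies of $\Gamma'$ attached.
- For each odd $k$ with $3\le k\le j$, there are $N^3$ *tuners* of type $k$. Each has a majority gadget attached, with $k$ cliques of size $N^5$.

A *host* is adjacent to the whole clique and to $y_0$. It is the engine's only link to the rest of the graph. In the next two lemmas, $N$ is sufficiently large, and $\eta$ is then sufficiently small, uniformly for $q\in I$.

**Lemma B.2.** *There is $\pi>0$, depending only on $h,K,\varepsilon,I$, such that the following holds for some $j$ whenever the comparison is open. With probability at least $\pi$ over the arrival times, the host arrives by time $2\varepsilon$ and can observe an event in its engine that has log-odds at most $-KV$ and probability at least $\pi$ given $\theta=-1$.*

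*Proof.* We may assume $\varepsilon<1/2$. Cover $[\alpha,\beta]$ by at most $h^2$ intervals of length $\lambda/a$. For some $\alpha^*\in[\alpha,\beta]$, with probability at least $(\varepsilon/h)^h/(2h^2)$, the root of $\Gamma$ arrives by time $\varepsilon$ with weight in $[\alpha^*,\alpha^*+\lambda/a]$. Put $X=a\alpha^*$, so that $900W\le X\le w_J$. Let $j$ be the largest index with $w_j\le X-10W$.

Require all the readers' copies of $\Gamma$ to behave in this way. Require all hidden trees to arrive by time $\varepsilon$, children before parents. Require the readers, in order, and then the host to arrive in $(\varepsilon,2\varepsilon]$. This has probability bounded below independently of $N$.

The following also hold with probability tending to $1$.

- The first two clique members are incomplete tuners, who act as plain members.
- At the start and after each reader, two complete tuners arrive before the next guard, reader or host.
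- Every tuner's attached root has weight within $o(1)$ of nominal.
- No copy of $\Gamma'$ has weight above $\beta'$.

For the second item, note that the relevant time intervals have length at least $N^{-1.1}$ with high probability. Each then contains $\Omega(N^{0.8})$ complete tuners in expectation.

Given the arrival times of the tuners and their roots, their types are a uniformly random assignment. So we may prescribe the types of these $6K+2$ complete tuners, at a cost in probability that is independent of $N$.

We now describe the event. Let the first two signals be $+1$, so that $P=2\lambda$. From any position with $|P|\le6W$, two tuners can reach any target $Y$ with $\bigl||Y|-X\bigr|\le4W$, to within $5\lambda$. Say $Y>0$. A tuner with weight in $[20W,21W]$ and bit $+1$ moves the position to $P_1\in[13.9W,27W]$; we take its nominal weight strictly above $20W+\lambda$, so that in fact $P_1\ge14W$. A second tuner, with nominal weight in $(Y-P_1-4\lambda,\,Y-P_1]$ and bit $+1$, completes the step. Its weight lies in $[28W,X-10W]$, so it is available and follows its bit. At the target, all tuners and guards are inactive.

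Consider a reader whose attached bits have total weight $X'\in[X,X+\lambda]$. Say its excluded pattern is the lowest, with log-odds $\xi$; the other case is symmetric. Choose the target $Y=-X'-\xi-V/2$.

If all its attached bits are $+1$, its log-odds before its own signal are below $-\lambda$ on the excluded pattern and above $\lambda$ on the others. If some attached bit is $-1$, it acts $-1$, because $2\alpha^*>7W$. So the action $+1$ conditions the hidden bits on exactly the desired exclusion. It leaves a position in $(\lambda,6W]$, where plain members are inactive and the next two tuners take over.

After the last reader, use the target $-X$. By Lemma B.1, this history together with $y_0=-1$ has log-odds at most $-KV$. It occurs whenever a bounded number of bits of bounded weight take prescribed values. So its probability is bounded below. ∎

**Lemma B.3.** *Put $B=(2h^2+4J+2+C_0)\lambda$ and fix $\zeta>0$. If the comparison is locked, then for every $j$, the log-odds of what the host sees in its engine lie in $[-B,B]$ with probability at least $1-\zeta$.*

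*Proof.* Put $g=b\alpha'$ and fix a small $\delta>0$. With probability arbitrarily close to $1$, no copy of $\Gamma$ or $\Gamma'$ exceeds its range, and every time interval of length $\delta$ contains a guard of strength at least $g$. Fix such arrival times for all engine vertices except the readers.

First delete the readers and the host. Let $P_t$ be the position at time $t$, and let $\xi_t$ be the corresponding posterior probability of $\theta=1$. Lemma 2.1(a) gives $|P_t|\le2(h^2+2J+1)\lambda$.

Suppose $|P_t|\le g$, and consider the next guard of strength at least $g$. Either the position has moved by at least $\lambda/2$ when it arrives, or it faces $|P|\le g+\lambda/2$. In the second case, with probability bounded below, its bits and its signal all oppose $P$ and outweigh it by at least $\lambda/2$. Its action then raises the expectation of $\max(\xi,1-\xi)$ by a constant. Since $\xi_t$ is a martingale, the two cases give a constant $c_1=c_1(h,I)>0$ with

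$$\mathbb E\xi_{t+\delta}^2-\mathbb E\xi_t^2\ge c_1\Pr(|P_t|\le g)\qquad(t\le1-\delta).$$

Integrating gives $\int_0^1\Pr(|P_t|\le g)\,dt\le\delta+\delta/c_1$. For small $\delta$, all $3K$ readers therefore arrive when $|P_t|>g$, with probability arbitrarily close to $1$.

Now restore the readers. On these histories they are inactive, by induction. Indeed, the history so far is independent of the hidden trees' signals given $\theta$. A hidden root's action is a function of its tree's signals and of the history. So a reader's other information has log-odds at most $a\beta+(2|T_{10}|+1)\lambda<g$ in absolute value. Likewise, $y_0$ adds at most $C_0\lambda$ to the host's absolute log-odds. ∎

*Proof of Theorem 3.1.* Choose $K$ with $e^{-KV}\le\varepsilon$ on $I$. For every comparison and every $j$, take $M$ engines. Join all their hosts into a *main clique*. Add plain members to it until they form a $1-\varepsilon$ fraction of the whole graph, and mark one of them. Given the ordering, each engine is an independent private observation for its host. We choose $M$ first, then $\zeta$, then $N$ and $\eta$.

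Suppose that a comparison is open. Errors along the main clique never increase, since each member can copy the previous one. A host as in Lemma B.2 can instead guess $-1$ on its event, guess $+1$ on the mirror image, and copy otherwise. If the previous error is $e$, this rule has error at most $e-p(e-e^{-KV})$ for some $p\ge\pi$. For large $M$, with probability $1-\varepsilon$ there are enough such hosts to make the error at most $2\varepsilon$ from time $2\varepsilon$ on. So $L(G),\ell(x)\ge1-6\varepsilon$, and we rescale $\varepsilon$.

Suppose that all comparisons are locked, and put $B'=B+\lambda$. Call a member *exceptional* if its private information has absolute log-odds above $B'$. Some member is exceptional with probability at most $\zeta'=rJM\zeta$.

Let $\tau$ be the index of the first member after whom $|P|>B'$. Fix $i$. Unless someone is exceptional, member $i$ acts as member $\min(i,\tau)$ does, by Lemma 2.1(a). The event that a given member is this one and is not exceptional is determined by that member's information. On this event its absolute log-odds are at most $2B'$. So every member errs with probability at least

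$$\frac{1-\zeta'}{1+e^{2B'}}-\zeta'.$$

For small $\zeta$, this gives the theorem with $c(h,q)=1/(4+4e^{2B'})$. The graph has a bounded number of copies of the input graphs and linearly many other vertices. ∎

## C Proof of Proposition 3.2

Let $n$ be large and at least the size of $\Pi$. Constants $c,C>0$ depend only on the fixed weights and on $U$. All $o(1)$ terms are uniform as $n\to\infty$, and are eventually smaller than $\eta$.

### C.1 Construction

Add one extra source, the *fuse*. Each source consists of $k_0$ disjoint cliques and an independent set, its *port*. The port is completely joined to these cliques and to every agent that uses the source.

A *central clique* has the following classes of members, listed by increasing *level*. Each private bit comes from an attached majority gadget. A source contributes $w$ to the listed strength.

| Level | Class | Inputs | Nominal strength |
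|---|---|---|---|
| 0 | plain | none | $0$ |
| 1, 2, 3 | steppers | one bit | $v_0$, $v$, $u$ respectively |
| 4 | shufflers | bits of weights $u,v,v$ | $u+2v$ |
| 5 | testers | one bit | $s^*\approx u+20v$ |
| $4+2i$ | movers, one class per move of round $i$ | a bit of weight $w_k$ and two sources | $u+v+\gamma_k$ |
| $5+2i$ | checkers, one class per check of round $i$ | one bit, three sources and the fuse | $\approx u+100v$ |
| last | a single judge | one bit | $\approx u+50v$ |

Let $D\ge n$ be the number of members of level at least $4$, and let $Q$ be the size of the central clique. An ordering is *typical* if the following hold.

- **(T1)** Before the first agent of level above $i$, and between any two consecutive such agents, every class of level $i$ has at least $R_i$ complete members. Here $R_i=n^2$ for $i\ge4$, and $R_i=D^6$ for $i\le3$.
- **(T2)** Every mover class has a complete member who arrives before all higher levels and after an even number of complete testers.
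- **(T3)** Each port's first vertex precedes the whole central clique. This vertex, and each attached root, follows at least $Q^2$ members of each of its own cliques.

Choose class sizes from the top level down. If there are $Z$ agents above level $i$, then with probability $1-O(n^{-2})$ their times and $0$ are pairwise at least $g=(nZ)^{-2}$ apart. A given member is complete and lies in a given gap with probability at least $g^4/4$. So a class size polynomial in $n,Z,R_i$ gives (T1).

For (T2), fix the times of the first $n^2$ complete movers of a class. Let $X_a$ count the complete testers before the $a$th one. If there are $N_5$ testers, then for $a\ne b$,

$$\mathbb E(-1)^{X_a+X_b}=(1-2p)^{N_5},$$

where $p\le1/2$ and our choice of sizes ensures $N_5p\ge n^2$. Thus $\mathbb E\bigl(\sum_a(-1)^{X_a}\bigr)^2\le2n^2$, and all $X_a$ are odd with probability at most $2/n^2$.

Ports and cliques of size polynomial in $Q$ give (T3). So the ordering is typical with probability $1-o(1)$. Moreover, $Q$ is polynomial in $D$, and $D$ is polynomial in $n$ for one-round programs. Fix a typical ordering through Section C.4.

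### C.2 The Intended Run

We first describe the intended behavior, using nominal weights. Section C.3 shows that it is Bayesian.

The cliques of a source act as plain cliques until the first port vertex arrives. The majority of their outcomes is the source's *value*, a bit of weight $w$. A port vertex announces this value if no user of the source has acted. Otherwise it copies the latest user. Later members of the source's cliques copy the latest port vertex. Thus a user learns from the port exactly the value, beyond what the central history already tells it.

There are two kinds of *failure*.

- **(F1)** A clique of a source is unsettled when the first vertex of its port arrives.
- **(F2)** A central agent of level $j\ge1$ arrives while $|P|$ is at most $\lambda$ plus the strength of level $\min(j-1,3)$.

Assume that neither occurs. Positions below are absolute values, and all transitions follow from Lemma 2.1.

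*Steppers.* Steppers of strength $s$, starting at a position $o\in[2\lambda,s-2\lambda]$, alternate between $o$ and $s-o$ as long as they deviate. They finish at $s+o$ or $2s-o$. Levels 0 and 1 therefore produce an initial offset $m\in\{v_0+2\lambda,2v_0-2\lambda\}$.

From $m$ or $v-m$, level 2 reaches $v+m$ or $2v-m$. Level 3 then either adds $u$ or reaches a position near $2u$. Lower levels are inactive during each of these phases. Whenever level 3 finishes near $2u$, the run is *stopped*, meaning that all later central agents are inactive. Otherwise we reach

$$\textit{low}=u+v+m\qquad\text{or}\qquad\textit{high}=u+2v-m.$$

*Shufflers.* A deviation from low or high leads to $v-m$ or $m$. So the run can return to either low or high with the same offset. A shuffler who does not deviate moves to a *stalled* position in $(u+2v+2\lambda,\,u+3v)$, where shufflers are inactive.

*Testers.* Let $P$ be low, high or stalled. A tester's deviation leads to $s^*-P$, from which level 3 can reach the *mirror* position $u+s^*-P\in(u+16v,u+19v)$. A second deviation leads to $P-u$, from which level 3 can return to $P$. Levels below 3 are inactive during these steps. A tester who does not deviate stops the run below $2u+40v$.

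Call the low, high, stalled and mirror positions *live*. Incomplete agents are inactive at all of them.

*Movers.* A source is *spent* once its value has been revealed, after which it adds no strength. So a mover with a spent source is inactive. By safety, any other complete mover is active only at low, and only if $m<\gamma$. Its deviation reveals both sources and leads to the new offset $\gamma-m$.

*Checkers.* A complete checker at a live position is active exactly when its four sources are unspent. Its deviation spends the fuse, and level 3 then finishes above $u+80v$. This stops the run.

*Movers and checkers who do not deviate.* This also stops the run. Say the sign is positive and the position was $P$. The action reveals that not all inputs were $-1$. There are at most five inputs, each of weight at least $w$. A later agent may see that one of them is $+1$, which improves its worst case by $2w$. Otherwise the action is evidence of at least $w-\log5$ about the remaining inputs. So an agent of strength $s$ has log-odds at least $P-s+w-\log5>2\lambda$ before its own signal.

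*The judge.* If the judge finds a live position, every checker class has already met a live position without being active. So every check names a spent source. If the judge deviates, the run stops above $u+30v$. If it does not, the run stops above $2u+50v$. Call this last outcome *success*. All other positions are below $2u+40v$.

We need two probability estimates. First, a complete stepper, or a pair of plain members, finishes an unfinished phase with probability at least $c$. By (T1) and (T3),

$$\Pr(\text{F1})\le e^{-cQ^2},\qquad\Pr(\text{failure})\le e^{-cQ^2}+Qe^{-cD^6}\le e^{-D^5}. \tag{2}$$

Second, any outcome of a phase at levels 0 to 3 can be reached with at most two active agents. So every sequence of actions at levels at least $4$ that is possible without failure occurs without failure with probability at least

$$e^{-CD}. \tag{3}$$

Both estimates hold given $\theta$. They also hold given settled histories of any of the sources' cliques, provided in (3) that the sequence remains possible.

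### C.3 The Intended Run Is Bayesian

We show by induction along the ordering that, outside (F1) and until (F2), every agent acts as intended.

Consider a central agent. The initial plain phase is exact. After that phase, every comparison in Section C.2 has slack at least $\lambda/2$. An earlier (F2) is visible in the history. A view without failure has probability at least $e^{-CQ}$ in each state. The probability of (F1) and the errors in the nominal weights are at most $e^{-cQ^2}$. So the agent's true log-odds are within $o(1)$ of their nominal value, and it acts as intended.

Now consider a source. Let $\mathcal I$ be the histories of its cliques before its first port vertex, and let $a_1,\dots,a_j$ be the actions of its users so far.

**Claim.** *The event specifying $(\mathcal I,a_1,\dots,a_j)$, with no failure up to user $j$, has log-odds at least $2\lambda$ in favor of $a_j$. If $j=0$, this holds in favor of the source's value.*

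For $j=0$, the log-odds are an odd multiple of $2\lambda$ with the sign of the value. Let $j\ge1$.

Suppose first that the run stopped before user $j$, so that $a_j$ is its sign. The central history and the source's value have log-odds at least $u-w-o(1)$ in favor of that sign. Indeed, the value is known or independent of the history, unless a mover or checker declined to deviate. In that case its action only adds evidence for the sign, even given the value. Revealing $\mathcal I$ changes the log-odds by at most $2k_0\lambda$. Since $w\le2k_0\lambda$ and $u>100k_0\lambda$, they remain above $3\lambda$.

Next we show that live runs contribute negligibly. Condition on $\theta$, the source values, and the history through the last agent of level above $5$ before user $j$. If there is no such agent, use the empty history. This fixes $a_1,\dots,a_{j-1}$. Suppose that the run can still be live at user $j$. At least $n^2$ complete testers intervene, so it is live with probability at most $e^{-cn^2}$.

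On the other hand, it stops with either prescribed sign with probability at least $c$. To see this, let each stepping phase finish as early as possible, and let each active shuffler stall the run. Then either the first tester does not deviate, or it deviates and the second does not. Each alternative prescribes boundedly many active steps, and they give opposite signs.

So, in each state, live runs contribute only an $o(1)$ fraction of the probability of $(\mathcal I,a_1,\dots,a_j)$. This proves the claim.

Without failure, a port vertex's view is determined by such a tuple. The view of a later member of a source clique is a union of tuples, those seen by the latest port vertex, and they all favor the same action. Condition on $\theta$ and on the early clique histories that the agent sees. By (2) and (3), failures change the probability of the rest of its view by a factor $1+o(1)$. Its observations therefore have log-odds above $\lambda$ in favor of the intended action, and it takes that action. This completes the induction.

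### C.4 Executions and Success

A successful run without failure defines an execution, whose moves are the movers' deviations. Every class of checkers acts before the next round begins, so this execution passes every round. Thus, if $\Pi$ rejects, success without failure is impossible.

Suppose that $\Pi$ accepts and that the judge is complete. For each chosen move, designate a mover given by (T2). Start with the chosen offset. Let all active shufflers and testers deviate, and let level 3 always add $u$. After an odd number of complete testers the run is at a mirror position. After an even number it is at low or high.

In the latter case, (T1) supplies a shuffler between each mover and the previous agent of level above $4$. Use it to select low for designated movers and high for all others. Let the designated movers deviate. All checkers are then inactive, and the run can end in success. By (3), success has probability at least $e^{-CD}$.

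For every program, success has probability at most $e^{-cn^2}$, because of the testers.

### C.5 Amplifying the Possibility of Success

Choose a nominal weight $H\approx2u+45v$. Add a vertex $y$ adjacent to the whole central clique. Attach to $y$ a majority gadget of nominal weight $H$, with cliques of size $D^3$. By Lemma 2.2(c), this gadget's root always has weight at most $H-e^{-CD^3}$. With probability $1-o(1)$ over the ordering, its weight is at least $H-C2^{-D^2/2}$.

An agent with the central history and a bit of weight $H-o(1)$ copies the bit, unless success or failure has occurred. Giving $y$ a bit of weight $H-e^{-CD^3}$ in place of its gadget can only help it. So, on typical orderings, $\omega(y)\le H+\lambda$, and by (2),

$$\omega(y)\le H-e^{-D^4}\quad\text{if }\Pi\text{ rejects}. \tag{4}$$

Suppose that $\Pi$ accepts, the judge is complete, and both the judge and the gadget's root precede $y$. Success outweighs a conflicting bit by at least $4v$, so $y$ gains at least $ce^{-CD}$ in accuracy over copying. Hence, outside a set of orderings of probability $o(1)$,

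$$\omega(y)\ge H+e^{-D^4}. \tag{5}$$

Finally, build a second clique. It has plain members, steppers of nominal strength $H$, and one *trigger*, which is adjacent to $y$ and to a new leaf. The root $z$ of $\Gamma_\Pi$ is adjacent to this whole clique. Choose polynomial sizes so that, with probability $1-o(1)$:

- $n$ plain members arrive first;
- $n$ complete steppers precede the trigger and $z$;
- the steppers' weights have total error below $e^{-D^4}/2$.

Except with probability $o(1)$, this clique reaches the nominal position $H+2\lambda$ or $2H-2\lambda$ before the trigger and $z$ arrive. It reaches the first with probability at least $c$. Its sign has accuracy $A(q)+o(1)$, where $A$ is continuous, does not depend on $\Pi$, and corresponds to a weight above $H>C_0\lambda$.

The trigger's private information has absolute log-odds at most $\omega(y)+2\lambda$. If $\Pi$ rejects, (4) makes the trigger inactive at both positions. So $z$ has accuracy $A(q)+o(1)$, outside a set of orderings of probability $o(1)$.

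Suppose that $\Pi$ accepts. With probability $\tau^7/7!$, the following seven vertices arrive in this order by time $\tau$: the judge's attached root, the judge, the root attached to $y$, then $y$, the leaf, the trigger and $z$. By (5), the trigger deviates at position $H+2\lambda$ if $y$, the leaf and its own signal all oppose the clique. So it deviates with probability at least $c$.

The root $z$ can follow its own signal if the trigger deviates, and follow the earlier sign otherwise. Given a deviation, the earlier sign is correct with probability at most $1/2$. So $z$ has accuracy at least

$$A(q)+c\,(q-\tfrac12)-o(1).$$

In all cases, Lemma 2.1(a) gives $\omega(z)\le2H+7\lambda$ on typical orderings.

The two accuracy bounds differ by a constant. By continuity, we can shrink $U$ and choose $C_0\le\kappa<\kappa'$ so that the corresponding weights are below $\kappa\lambda$ and above $\kappa'\lambda$ throughout $U$. Take $h\ge7$ with $h\lambda\ge2H+7\lambda$ on $U$. Every agent has weight at least $\lambda$, so for large $n$ both ranges hold as stated. ∎
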